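# SCARF'S PROCEDURE FOR MIXED INTEGER PROGRAMMING AND COUPLED DUAL SIMPLEX ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

White, Caplin and Van der Heyden showed that Scarf's integer programming algorithm becomes a dual simplex algorithm when the grid is refined in every variable. We refine the grid to mesh $1/h$ in $d$ variables and leave $n$ variables integral. Our programs are bounded and strictly feasible, their matrices are in general position, and the path is followed from a fixed objective value. Under a further nondegeneracy condition, satisfied by almost all data, the path has $O(h)$ steps and lies within Hausdorff distance $O(1/h)$ of a polygonal arc. This arc is traced by a finite pivoting algorithm for the mixed integer program which carries up to $2^n$ dual feasible bases at once. Without the further condition the number of steps is $O(h^{2^n})$, and the limit need not be a polygonal path. For $d=1$ and $n\ge2$ it can cover, in projection, a cube of dimension $2^{n-1}$, and the worst case number of steps has order exactly $h^{2^{n-1}}$.

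**Key words:** dual simplex algorithm, mixed integer programming, primitive sets, Scarf's algorithm

## I. Introduction

Scarf [1981] solves an integer program by following a path of primitive sets, each of which marks out a region with no lattice point in its interior. White, Caplin and Van der Heyden [1982] asked what happens to this path on finer and finer grids. They found that it collapses onto the path of a dual simplex algorithm, with primitive sets turning into prices.

In most production problems only some activities are indivisible. We ask what happens when the grid is refined for the divisible activities alone. The limit problem is then

$$\max\ a_0x\quad\text{s.t.}\quad a_jx\ge b_j,\ \ j=1,\dots,m,\qquad x=(z,w)\in Z^n\times R^d .$$

Throughout, the program is bounded and strictly feasible and its matrix is in general position (Assumptions 2.1 and 2.2). We study the part of the path below a fixed objective value.

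For almost all data the answer is a pivoting algorithm of a new kind. A primitive set shrinks to at most $2^n$ points with different integer parts, each supported by its own dual feasible basis. The bases share their right hand sides, so a movement of one point drives the others. Each step ends in a simplex pivot within one basis, a change of labels, or the arrival or departure of an integer vector. We give the pivoting rule explicitly and prove that Scarf's path converges to the resulting arc at rate $1/h$, in $O(h)$ steps.

For the remaining data something can happen which has no counterpart in linear programming. Two integer vectors may support the same basis along a whole segment. The discrete algorithm then alternates between them, and each alternation makes it retrace a subordinate path. These oscillations can be nested. With one continuous variable and $n\ge2$ they can produce $h^{2^{n-1}}$ steps, and we prove that no higher order is possible. For arbitrary $d$ we prove the bound $O(h^{2^n})$.

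The closest earlier work is the paper of White, Caplin and Van der Heyden, which is the case $n=0$. We borrow its limit labeling and its device of relaxing the inequalities in order. Its containment theorems are exact on every grid, whereas our convergence theorem is asymptotic. The parity argument behind the number $2^n$ is due to Doignon [1973], Bell [1977] and Scarf [1977], and its mixed integer form to Hoffman [1979] and Averkov and Weismantel [2012].

Baes, Oertel and Weismantel [2016] proved that mixed integer optima can be certified by at most $2^n$ points equipped with multipliers; see also Basu et al. [2017]. Our algorithm ends in a certificate of this kind. Paat, Schlöter and Speakman [2022] reach such certificates by local updates for unconstrained convex problems with two integer variables. Our procedure applies to linear programs with any number of integer variables. We make no claim that it is efficient.

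Section II describes Scarf's path through its right hand sides. Section III constructs the limit procedure, and Section IV proves convergence. Section V treats degenerate programs.

## II. Primitive sets, labeling, and positions

Let $n\ge0$, $d\ge1$ and $N=n+d$. Write $a_j=(f_j,g_j)$ according to the splitting $x=(z,w)$, and let $A=(F,G)$ have rows $a_0,\dots,a_m$. Put

$$X=Z^n\times R^d,\qquad X_h=Z^n\times\tfrac1hZ^d,\qquad B(c)=\{x:Ax\ge c\}.$$

Row $i$ is *tight* at $x$ if $a_ix=c_i$. The vector $c$ is *$Y$-free* if no $x\in Y$ satisfies all the inequalities $a_ix>c_i$. Implied constants may depend on anything except $h$. The next two assumptions are in force everywhere.

**2.1. Boundedness and Feasibility Assumption:** Every $B(c)$ is bounded, and some point of $X$ satisfies all $m$ constraints strictly.

**2.2. General Position Assumption:** Every $N\times N$ submatrix of $A$ and every $d\times d$ submatrix of $G$ is nonsingular.

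A primitive set for $X_h$ is a list $x^0,\dots,x^m$ in which $x^i$ is either a point of $X_h$ or the slack $s^i$. Its *vector* $c$ is given by $c_i=a_ix^i$, with $a_is^i=-\infty$. In the absence of ties, the list is primitive when $c$ is $X_h$-free and each point $x^i$ strictly satisfies $a_jx^i>c_j$ for $j\ne i$. Ties are broken lexicographically. In all cases $c$ is $X_h$-free and the points lie in $B(c)$.

The label $\ell(x)$ is the index of the last constraint violated by $x$, or $0$ if $x$ is feasible, and $\ell(s^i)=i$. We use the following result of Scarf [1981], which is reviewed in Sections II and V of White, Caplin and Van der Heyden.

**2.3. Scarf's Theorem:** The primitive sets in which all the labels $1,\dots,m$ occur form a single sequence. It ends in the only such set in which label $0$ also occurs. Consecutive sets have $m$ elements in common, with labels $1,\dots,m$, and $c_0$ never increases.

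The sequence has no first term. A replacement step can fail only if the $m$ remaining elements are all slacks, and $s^1,\dots,s^m$ cannot all belong to a primitive set, since a half space is not free. We fix a number $M$ above the optimal value of the mixed integer program and let $\nu(h)$ count the sets in the sequence with $c_0\le M$.

**2.4. Definition: Limit Labeling:** A point $x$ *bears* its *main label* $\ell(x)$ and its *secondary labels*, which are the indices $j>\ell(x)$ with $a_jx=b_j$. Thus $x$ bears $k\ge1$ exactly when $a_kx\le b_k$ and $a_jx\ge b_j$ for all $j>k$.

It is convenient to place the slacks at a level $-L<\min_j b_j$.

**2.5. Definition: Position:** Let $Y$ be $X$ or $X_h$. A *position* of $Y$ is a $Y$-free vector $c$ with $c_0\le M$ such that, for each $k=1,\dots,m$, we have $c_k\ge-L$ and either $c_k=-L$ (row $k$ is *slack*) or some point of $Y\cap B(c)$ bears $k$. The set $\Gamma$ of positions of $X$ is the *limit path*. The points of $X\cap B(c)$ are the *active points* of $c\in\Gamma$.

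Every position has $c_k\le b_k$ for $k\ge1$. For large $h$, the grid $X_h$ contains a strictly feasible point whose objective value exceeds a fixed number $\mu$. Positions therefore lie in the box $Q=[\mu,M]\times\prod_k[-L,b_k]$.

**2.6. Lemma:** One compact set $K$ contains $B(c)$ for all positions $c$ of $X$ and of $X_h$, for all large $h$ and all large $L$, including $L=\infty$.

*Proof:* We first bound the diameter of $B(c)$. By (2.2) there is $\delta>0$ such that, for any $u\ne0$, fewer than $N$ rows have $|a_iu|<\delta|u|$. Let $u$ be the difference of two points of $B(c)$. At their midpoint $\bar x$ we have $a_i\bar x-c_i\ge|a_iu|/2$. Choose $v$, of bounded length, with $a_iv=1$ on the exceptional rows. For a small fixed $\epsilon>0$, the point $\bar x+\epsilon|u|v$ satisfies every inequality with margin at least $\epsilon|u|$. Since $c$ is $Z^N$-free, $|u|$ is at most a constant $D$ depending only on $A$.

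Next let $q\ge1$ be the largest index such that rows $0,q,q+1,\dots,m$ by themselves enclose bounded regions. Rows $0,q+1,\dots,m$ are all nonnegative on some nonzero vector. By (2.2) it can be perturbed to make them all positive. Hence some $\xi\in Z^N$ has $a_0\xi>M$ and $a_j\xi>b_j$ for $j>q$. Take $L$ so large that $a_j\xi>-L$ for all $j$.

Since $c$ is free, $c_j\ge a_j\xi$ for some $1\le j\le q$. Row $j$ is then not slack, so some $x\in B(c)$ bears $j$. This point satisfies $a_0x\ge\mu$ and $a_ix\ge\min(b_i,a_i\xi)$ for $i\ge q$. These inequalities define a fixed polytope, and we take $K$ to be its closed $D$-neighborhood. ∎

From now on $L$ is finite and $a_jx>-L$ on $K$ for all $j$. Slack rows are then never tight at an active point. In the vector of a primitive set we replace entries below $-L$ by $-L$.

Join the vectors $c,c'$ of consecutive primitive sets by the two segments through their coordinatewise maximum. Geometrically, one inequality is pressed in and another is relaxed. Let $P_h$ be the part of this polygon with $c_0\le M$. By (2.6), $\nu(h)$ is finite, so $P_h$ is a connected path from the hyperplane $c_0=M$ to the completely labeled set. Its points are positions of $X_h$: each dominates a free vector, and the $m$ common elements supply the labels.

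**2.7. Definition: Dual Feasible Basis:** A set $S$ of $d+1$ rows is a *dual feasible basis*, or simply a *basis*, if there are positive numbers $p_i$ with $\sum_{i\in S}p_ig_i=0$. Fix these numbers and write

$$\sigma_{S,z}(c)=\sum_{i\in S}p_i(c_i-f_iz).$$

By the theorem of the alternative and (2.2), $c$ is $X$-free exactly when each $z\in Z^n$ has a basis $S$ with $\sigma_{S,z}(c)\ge0$. For $c$ in a bounded set only finitely many $z$ matter. It follows that $\Gamma$ is a finite union of polytopes.

**2.8. Lemma:** Let $c$ be $X$-free.

(i) A point of $X\cap B(c)$ is the only point of $B(c)$ with its integer part, and its tight rows contain a basis.

(ii) The points of $X\cap B(c-\epsilon\mathbf 1)$ with a given integer part form a set of diameter $O(\epsilon)$, uniformly in $c$.

*Proof:* Choose $S$ with $\sigma_{S,z}(c)\ge0$. For $x=(z,w)$ we have $\sum_Sp_i(a_ix-c_i)\le0$. If every $a_ix-c_i$ is at least $-\epsilon$, then those with $i\in S$ are all $O(\epsilon)$, and any $d$ of them determine $w$. This gives (ii), and (i) is the case $\epsilon=0$. ∎

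Let $v^\circ$ be the supremum of the objective over the strictly feasible points of $X$.

**2.9. Lemma:** $\Gamma$ is connected, and $c_0$ ranges over $[v^\circ,M]$ on it. For each $k$, the positions with prescribed values of $c_0,\dots,c_k$ form a connected set.

*Proof:* Let $\Gamma_k$ consist of the $(c_0,\dots,c_k)$ for which $(c_0,\dots,c_k,b_{k+1},\dots,b_m)$ satisfies (2.5), with only the labels $1,\dots,k$ required. These sets are compact, $\Gamma_0=[v^\circ,M]$, and $\Gamma_m=\Gamma$. Deleting the last coordinate maps $\Gamma_k$ into $\Gamma_{k-1}$.

Fix a point of $\Gamma_{k-1}$. Lowering row $k$ from $b_k$ does not disturb the labels below $k$. The lowered vector is free and supplies label $k$ exactly when $\phi\le c_k\le\psi$, where, with $x$ ranging over $X$,

$$\phi=\max\big(-L,\ \sup\{a_kx: a_ix>c_i\ (i<k),\ a_jx>b_j\ (j>k)\}\big),$$

$$\psi=\max\big(-L,\ \sup\{a_kx: a_ix\ge c_i\ (i<k),\ a_kx\le b_k,\ a_jx\ge b_j\ (j>k)\}\big).$$

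The vector was free before lowering, so the first set of points is contained in the second, and $\phi\le\psi$. Thus $\Gamma_k\to\Gamma_{k-1}$ is a continuous surjection of compact sets whose fibers are intervals. Under such a map the preimage of a connected set is connected. ∎

## III. The Limit Procedure

In linear programming a single point has to supply every label not supplied by a slack. Here the labels are divided among several active points. Each point costs one equation $\sigma_{S,z}(c)=0$, and so does each secondary label and each slack. We therefore expect $m$ labels to leave one degree of freedom among the $m+1$ right hand sides. The following assumption makes this count valid. In it we put $b_0=M$.

**3.1. Nondegeneracy Assumption:** Let the unknowns be $c$ and the continuous parts of points $x_t=(z_t,w_t)$, where the $z_t$ are distinct integer vectors occurring in $K$. Consider any system of equations of the forms

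$$a_ix_t=c_i,\qquad a_jx_t=b_j,\qquad c_j=b_j,$$

in which no $b_j$ is used twice. If the system is solvable, its equations are linearly independent.

Only finitely many systems are involved. Since the same integer vector can appear in many equations, it is not obvious that the assumption is generic.

**3.2. Lemma:** For any $G$, Assumption (3.1) holds for almost all $(F,b,M)$.

*Proof:* Fix a system, with arbitrary distinct $z_t\in Z^n$. Let $W$ be the space of multipliers which eliminate all unknowns. Write $\eta_{ti}$ for the multiplier of $a_ix_t=c_i$, and $\pi_j$ for that of the equation using $b_j$. The space $W$ depends only on $G$.

If the system is solvable, each member of $W$ must also eliminate the constant terms. This is a linear condition on $(F,b,M)$. There are countably many systems, so it suffices to show that if all these conditions are vacuous then $W=0$.

Suppose they are vacuous. The coefficient of $b_j$ gives $\pi=0$ on $W$. Thus $W$ consists of the arrays with

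$$\sum_i\eta_{ti}g_i=0\ \text{ for all }t,\qquad\sum_t\eta_{ti}=0\ \text{ for all }i.$$

The coefficients of $f_i$ give $\sum_t\eta_{ti}z_t=0$ for every $\eta\in W$. Consequently, multiplying each $\eta_{ti}$ by a fixed coordinate of $z_t$ maps $W$ into itself. So does multiplication by any polynomial in $z_t$.

Choose a polynomial equal to $1$ at one $z_t$ and to $0$ at the others. The resulting member of $W$ is supported on a single $t$, and the second set of equations forces $\eta_{ti}=0$. ∎

We assume (3.1) for the rest of this section.

**3.3. Definition: Carriers:** The *carriers* of $c\in\Gamma$ are:

- its active points, each carrying its main label;
- its slack rows, each carrying its own index;
- the indices which are secondary labels of active points, each counted once.

A secondary label is *private* if it is a secondary label of only one active point, and *shared* otherwise.

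We attach to $c$ a system $\Sigma(c)$. It contains $a_ix=c_i$ for each active $x$ and each row $i$ in its set $T(x)$ of tight rows. It contains $c_j=-L$ for each slack row. For each secondary label $j$ it contains $c_j=b_j$ if this holds, and otherwise $a_jx=b_j$ for one point having that secondary label. In the former case, row $j$ is tight at every such point.

The slack equations involve unknowns that occur nowhere else, so all the equations are independent by (3.1). If there are $\kappa$ carriers, comparing the numbers of equations and unknowns gives

$$\sum_{x\text{ active}}\big(|T(x)|-d-1\big)+(\kappa-m)\le1 .$$

Every term on the left is nonnegative. Call $c$ *regular* if the left side is $0$. Then each of the labels $1,\dots,m$ has one carrier, each $T(x)$ is a basis, and the solutions of $\Sigma(c)$ form a line.

Otherwise call $c$ a *vertex*. Then $\Sigma(c)$ has a unique solution, and exactly one of two things happens. Either one active point has $d+2$ tight rows, or there is a *surplus label*: a label $k\ge1$ with two carriers, or the label $0$ with one.

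**3.4. Lemma:** If $j$ is a shared label, then $c_j=b_j$. A position has at most $2^n$ active points.

*Proof:* Suppose $j$ is shared and $c_j<b_j$. Consider $\tilde c=(c_0,\dots,c_{j-1},b_j,\dots,b_m)$ and the $r$ active points with main label below $j$. Their tight rows remain tight for $\tilde c$, and two of them acquire the new tight row $j$.

To these equations add those for the slack rows and secondary labels below $j$, and add $\tilde c_i=b_i$ for $i\ge j$. The labels $1,\dots,j-1$ have at least $j-1$ carriers. We therefore have at least

$$rd+(j-1)+2+(m-j+1)=rd+m+2$$

equations in $rd+m+1$ unknowns, contrary to (3.1).

If two active points have integer parts congruent modulo $2$, their midpoint is active. A basis tight at the midpoint is tight at both points. The two groups of equations for this basis are then dependent, again contrary to (3.1). ∎

**3.5. Definition: Moves:** A *move* from a vertex $c$ deletes part of $\Sigma(c)$, leaving a line, and selects a direction on that line.

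**(i)** Suppose $x$ has $d+2$ tight rows. Their nonnegative dependencies in $G$ form a pointed two dimensional cone, so they contain exactly two bases. Choose one, and let $j$ be the row left out. If $j$ is a private label of $x$, first rewrite $c_j=b_j$ as $a_jx=b_j$. Delete $a_jx=c_j$ and move so that $a_jx>c_j$.

**(ii)** Suppose $k$ is a surplus label. Choose one of its carriers and *discard* it as follows.

- **(a)** If it is a slack row, delete $c_k=-L$ and move so that $c_k>-L$.
- **(b)** If it is a secondary label of $x$, delete the equation using $b_k$ and move so that $a_kx>b_k$.
- **(c)** If it is an active point $x$ with private labels, let $j$ be the least of them. Delete the equation using $b_j$ and move so that $a_jx<b_j$. The main label of $x$ becomes $j$.
- **(d)** If it is an active point $x=(z,w)$ without private labels, delete $w$ and the $d+1$ equations of $T(x)$. Move so that $\sigma_{T(x),z}(c)>0$. The point ceases to be active.

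There are two moves at every vertex, except that there is only one when the surplus label is $0$.

**3.6. Theorem:** Under (2.1), (2.2) and (3.1), $\Gamma$ is a simple polygonal arc. It runs from the only position with $c_0=M$ to the only position with a feasible active point, and that point solves the mixed integer program. At each intermediate vertex, the two edges of the arc are given by the two moves of (3.5). Along the arc $c_0$ never increases, and $c_k$ is monotone on any subarc on which $c_0,\dots,c_{k-1}$ are constant.

*Proof:* There are finitely many systems $\Sigma(c)$. Hence $\Gamma$, a finite union of polytopes, is a finite graph with straight edges, and all but finitely many of its points are regular. We bound its degrees by a door-in, door-out argument in the manner of Lemke and Howson [1964].

Fix $c\in\Gamma$ and a regular position $c'\ne c$ sufficiently close to it. By compactness, each active point $x'$ of $c'$ is close to the active point $x$ of $c$ with the same integer part. The tight rows and labels of $x'$ are among those of $x$, and the slack rows of $c'$ are slack at $c$. We say that $x$ is *unchanged* if $x'$ exists and has the same main label and tight rows as $x$.

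*Step 1: at most one point changes.* Suppose the main label of $x$ is not a surplus label. Then nothing else can supply that label at $c'$, so $x'$ exists and keeps it. Likewise, a slack row whose index is not a surplus label remains slack.

If $k$ is a surplus label, it follows that no point can acquire $k$ as a new main label. The carrier of $k$ at $c'$, if $k\ge1$, is therefore one of its carriers at $c$. Exactly one carrier of $k$ at $c$ has stopped carrying it, and we call this one discarded.

A surviving point with $d+1$ tight rows keeps them all, by (2.8). So the only point which can change is a discarded point or a point with $d+2$ tight rows.

*Step 2: secondary labels.* If $j$ is shared, then $c_j=b_j$, and some unchanged point $y$ has $j$ as a tight row and a secondary label. Therefore $c'_j=a_jy'\ge b_j$, which gives $c'_j=b_j$.

If $j$ is a private label of $x$ and is not discarded, then $x'$ must exist and bear $j$. Unless $j$ has become its main label, $a_jx'=b_j$. If in addition $j\in T(x')$, then $c'_j=b_j$.

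*Step 3: the possible directions.* If $c$ is regular, Steps 1 and 2 show that $c'$ solves $\Sigma(c)$. If $x$ has $d+2$ tight rows, then $T(x')$ is one of the two bases, and $c'$ lies on a move of type (i). If the discarded carrier is a slack row or a secondary label, every point is unchanged, and $c'$ lies on move (a) or (b).

Suppose the discarded carrier is a point $x$. If $x'$ exists, its main label is a secondary label $j$ of $x$, so $c'_j\le a_jx'<b_j$. By Step 2, $j$ is private. Since $x'$ bears all private labels of $x$, $j$ is the least of them, and we have move (c).

If $x'$ does not exist, then $x$ has no private labels. Moreover $\sigma_{T(x),z}(c')>0$. Otherwise the inequalities of $T(x)$ would have a solution with integer part $z$ near $x$, and that solution would be active. This is move (d).

Thus every point of $\Gamma$ has degree at most two, and a position with a feasible active point has degree at most one. If $c_0=M$, this equation may be added to $\Sigma(c)$ without loss of independence. Such a position is therefore regular, its line crosses the hyperplane $c_0=M$, and it too has degree at most one.

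*Step 4: the ends.* By (2.9), $\Gamma$ is connected and contains positions with $c_0=M$ and with $c_0=v^\circ$. At the former no active point is feasible. At the latter every optimal solution is active, and at most one active point can carry label $0$.

A connected graph with degrees at most two, and with two points of degree at most one, is an arc joining these points. This proves uniqueness of the ends and optimality. It also shows that both moves occur at every intermediate vertex.

Finally, a continuous function on an arc is monotone if its level sets are connected. The last assertion therefore follows from (2.9). ∎

The limit procedure can now be stated. Start with $c_0=M$ and relax the rows $1,\dots,m$ in order, as in (2.9). Follow the current line to the next vertex, and leave by the move which does not lead back. Stop when an active point becomes feasible.

The next vertex is found by a ratio test. Either a row becomes tight at an active point, or an active point reaches a hyperplane $a_jx=b_j$ with $j\ge\ell(x)$, or a row reaches $-L$, or a new integer vector becomes active. Only the last event involves integrality. By the proof of (2.6), the new vector lies within distance $D$ of the present ones. It thus belongs to a finite neighborhood system which is independent of $b$.

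When $n=0$ there is a single active point and move (d) never occurs. That point then runs along the limit path of White, Caplin and Van der Heyden.

## IV. The Limit Path and the Discrete Paths

The two lemmas of this section do not use (3.1). We rely on the error bound of Hoffman [1952]: a point which violates a fixed solvable system of linear inequalities by at most $\epsilon$ is within $O(\epsilon)$ of a solution.

**4.1. Lemma:** Let $\Pi$ be a finite union of polytopes in a space whose coordinates include $c$. Let $\Pi^\circ$ be the part of $\Pi$ where $c$ is $X$-free. For large $h$, every point of $\Pi$ at which $c$ is $X_h$-free lies within $O(1/h)$ of $\Pi^\circ$.

*Proof:* Rounding $w$ to the grid changes $Ax$ by at most $C/h$ in each coordinate, for some constant $C$. If $c$ is $X_h$-free, then $c+(C/h)\mathbf 1$ is therefore $X$-free. So $c$ violates by only $O(1/h)$ one of the finitely many systems

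$$\sigma_{S(z),z}(c)\ge0\quad\text{for all relevant }z.$$

Consider a polytope of $\Pi$ containing the given point. If the system has no solution in that polytope, its violation there is bounded away from zero, which is impossible for large $h$. Otherwise Hoffman's bound supplies a solution in the polytope at distance $O(1/h)$. ∎

**4.2. Lemma:** For each constant $C$, the number of primitive sets counted by $\nu(h)$ whose vectors lie within $C/h$ of a given $c\in\Gamma$ is bounded independently of $h$ and $c$.

*Proof:* The points of these sets lie in $K\cap X_h\cap B(c-(C/h)\mathbf 1)$. Finitely many integer parts occur in $K$, and by (2.8) each contributes a bounded number of grid points. ∎

**4.3. Theorem:** Under (2.1), (2.2) and (3.1), the Hausdorff distance between Scarf's path $P_h$ and the arc $\Gamma$ is $O(1/h)$, and $\nu(h)=O(h)$.

*Proof:* Let $\Pi$ consist of the $c\in Q$ for which every $k=1,\dots,m$ is slack or is borne by a point of $X\cap B(c)$. This is a finite union of polytopes containing $P_h$, and $\Pi^\circ=\Gamma$. By (4.1), every point of $P_h$ is within $O(1/h)$ of $\Gamma$.

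Apply (4.1) twice more, to the part of $\Pi$ with $c_0=M$ and to the part where label $0$ is borne. By (3.6), the two ends of $P_h$ are within $O(1/h)$ of the two ends of $\Gamma$.

Let $\tau$ denote arc length along $\Gamma$. Since $\Gamma$ is a simple polygonal arc, $\tau$ is Lipschitz for the Euclidean distance, and we extend it to a Lipschitz function on $R^{m+1}$. Given $\gamma\in\Gamma$, the connectedness of $P_h$ yields $c\in P_h$ with $|\tau(c)-\tau(\gamma)|=O(1/h)$. Choose $\gamma'\in\Gamma$ within $O(1/h)$ of $c$. Then

$$|\gamma-\gamma'|\le|\tau(\gamma)-\tau(\gamma')|=O(1/h),$$

so $\gamma$ is within $O(1/h)$ of $P_h$.

Finally, $\Gamma$ is covered by $O(h)$ balls of radius $1/h$ centered on it, and (4.2) gives $\nu(h)=O(h)$. ∎

## V. Oscillation in Degenerate Programs

Assumption (3.1) cannot be dropped. In the following example two integer vectors support the same basis, and their grid points are interleaved. One of them violates the next constraint and the other does not, so that constraint is repeatedly pressed in and relaxed. We nest this mechanism in the spirit of Klee and Minty [1972].

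**5.1. Theorem:** For every $n\ge2$ there is a program with $d=1$ and $m=2^n+2n+1$, satisfying (2.1) and (2.2), and a choice of $M$, such that

$$\nu(h)\ge h^{2^{n-1}}\quad\text{for all }h .$$

Every Hausdorff limit of the paths $P_h$ has a coordinate projection containing a cube of dimension $2^{n-1}$.

*Proof:* Write $z=(e,u)$ with $e\in Z$ and $u\in Z^{n-1}$. Put $r=2^{n-1}$ and $R=4r+6$. List $\{0,1\}^{n-1}$ as $u_0,\dots,u_{r-1}$ so that consecutive vectors differ in one coordinate.

On this cube, a weighted Hamming distance from $u_t$ is an affine function of $u$. Let $\Psi_t$ be the one with all weights $R$. Let $\Phi_t$ be the same, except that for $t\ge1$ the coordinate in which $u_{t-1}$ differs from $u_t$ has weight $6$. With $\theta_t=-4t$ and $y_t=w+\theta_te$, define

$$a_{2t}x=y_t+\Phi_t(u),\qquad a_{2t+1}x=-y_t+\Psi_t(u),\qquad t=0,\dots,r-1 .$$

These rows are affine; their constant terms can be absorbed in the right hand sides. Set $b_{2t}=4$ for $t\ge1$, and $b_{2t+1}=\frac12$. The last $2n+2$ constraints are the bounds $-\frac12\le z_i\le\frac32$ and $|w|\le4r+3$.

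Now make a small generic perturbation of the $\theta_t$, the linear parts of $\Phi_t$ and $\Psi_t$, the bounding rows and $b$. Keep $\Phi_t(u_t)=\Psi_t(u_t)=0$, and keep the same $\theta_t$ in both rows of a pair.

In any $n+1\ge3$ rows, the columns of $e$ and $w$ have rank two and the other columns are generic. Hence (2.2) holds. Each $\theta_t$ is irrational, and on every grid each row takes distinct values, none equal to its $b_j$. Points of $X$ satisfying the bounds have $z\in\{0,1\}^n$.

The point $(0,u_0,-1)$ is strictly feasible. No point with $u=u_t$, $t\ge1$, is feasible, because rows $2t$ and $2t+1$ sum to zero there. For $u=u_0$ we have $a_0x=-a_1x$. The optimal value is therefore negative, and we take $M=1$.

Choose arbitrary $\alpha_0,\dots,\alpha_{r-1}\in\{0,\frac1h,\dots,\frac{h-1}h\}$. Let $\beta_t$ be the unique element of $\theta_t+\frac1hZ$ in $(\alpha_t,\alpha_t+\frac1h)$. Put

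$$x^{2t}=(0,u_t,\alpha_t),\qquad x^{2t+1}=(1,u_t,\beta_t-\theta_t),\qquad c_{2t}=\alpha_t,\qquad c_{2t+1}=-\beta_t .$$

Each $x^i$ is tight at row $i$ and strictly satisfies the other inequality of its pair. Both points of pair $t$ violate constraint $2t+1$ and strictly satisfy the bounds.

Up to the perturbation, and for $t<r-1$, row $2t+2$ has a value in $[6,7]$ at $x^{2t}$ and in $[2,3]$ at $x^{2t+1}$. Every other row $i<2r$ outside pair $t$ has value at least $6$ at both points. Consequently $a_jx^i>c_j$ for distinct $i,j<2r$, and

$$\ell(x^i)=i+1\quad(i<2r-1),\qquad\ell(x^{2r-1})=2r-1 .$$

The vector $(c_0,\dots,c_{2r-1},b_{2r},\dots,b_m)$ is $X_h$-free. Indeed, a point strictly inside it would have $e\in\{0,1\}$, $u=u_t$ for some $t$, and $\alpha_t<y_t<\beta_t$, and there is no such grid point.

Relax rows $k=2r,\dots,m$ in order, each until it meets a grid point strictly accepted by the others, or to its slack if there is none. The element $x^k$ so obtained has label $k$. We get a primitive set with all labels $1,\dots,m$ and with $c_0<M$. By (2.3) it lies on Scarf's path.

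The coordinates $(c_0,c_2,\dots,c_{2r-2})$ of these sets run through all $h^r$ choices of $(\alpha_t)$. These choices become dense in $[0,1]^r$, which proves both assertions. ∎

The right hand side in this example is generic, so perturbing $b$ alone does not remove the oscillation. For $h=2$ the example is a pure integer program in $n+1$ variables. Scarf's algorithm visits at least $2^{2^{n-1}}$ primitive sets, although only $O(4^n)$ lattice points satisfy the bounds.

We finish by showing that parity limits the depth of nesting, whatever the number of constraints or continuous variables.

**5.2. Theorem:** Under (2.1) and (2.2) alone, $\nu(h)=O(h^{2^n})$. If $d=1$ and $n\ge1$, then $\nu(h)=O(h^{2^{n-1}})$.

*Proof:* The *type* of an almost completely labeled primitive set records which $x^i$ are slacks, the integer parts of the others, and the labels $\lambda_i=\ell(x^i)$. There are finitely many types. Fix one.

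Let $\Pi$ be the polytope of all $(c,(\hat x^i))$ with the following properties. The vector $c$ lies in $Q$ and equals $-L$ on the slack rows of the type. For every other row $i$, the point $\hat x^i\in B(c)$ has the prescribed integer part, is tight at row $i$, and bears $\lambda_i$. By (4.1), each primitive set of this type is within $O(1/h)$ of $\Pi^\circ$. The $c$-components of $\Pi^\circ$ are positions of $X$.

Divide these positions into finitely many relatively open polyhedral cells. We do this so that the active integer parts, their tight rows and the signs of $a_jx-b_j$ are constant on each cell. By (4.2), a cell of dimension $\rho$ accounts for $O(h^\rho)$ primitive sets. It remains to bound $\rho$.

Let $V=V_{-1}$ be the space of directions of a cell, and put

$$V_k=\{\delta\in V:\delta_0=\dots=\delta_k=0\}.$$

Call row $k$ *mobile* if $V_k\ne V_{k-1}$. There are exactly $\rho$ mobile rows. By (2.8), the continuous part of each active point is an affine function of $c$ on the cell. Its derivative, a linear map $V\to R^d$, will be called its *velocity*. We make three observations.

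First, an active point bearing a label $\lambda\ge1$ has zero velocity on $V_{\lambda-1}$. Its tight rows $i>\lambda$ have $c_i=b_i$ throughout the cell. So all its tight rows other than $\lambda$ are stationary on $V_{\lambda-1}$, and there are at least $d$ of them. In particular, a row with $\lambda_j=j$ is not mobile.

Second, $\lambda_j\ge j$ for all $j$, because for $j\ge1$ the presence of label $j$ in the primitive set forces $a_jx^j<b_j$. Moreover, $k<j<\lambda_k$ implies $\lambda_j=j$. Otherwise at most $j-1$ of the elements $x^0,\dots,x^j$ would be left to supply the labels $1,\dots,j$. This is the chain structure of the labels found by Scarf.

Third, active points with integer parts congruent modulo $2$ have equal velocities. Their midpoint is active, so they have a tight basis in common.

Now let $k$ be mobile. The first two observations give $\lambda_k>k$ and $V_{\lambda_k-1}=V_k$. Hence $\hat x^k$ has zero velocity on $V_k$. Its velocity is not zero on $V_{k-1}$, since it is tight at row $k$. The points $\hat x^k$ belonging to different mobile rows thus have different velocities. By the third observation, $\rho\le2^n$.

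Suppose finally that $d=1$, and let $k$ be mobile. The point $\hat x^k$ has a second tight row $j$. This row moves on $V_{k-1}$, so $j>k$, and $\hat x^j$ has the same velocity as $\hat x^k$.

If $\hat x^j=\hat x^k$, then this moving point lies on no hyperplane $a_ix=b_i$. It bears only one label, so $\lambda_j=\lambda_k$. Only one pair of elements of the primitive set shares a label, so this happens for at most one $k$.

For every other mobile $k$ we have two distinct active points with the velocity of $\hat x^k$. As long as their integer parts are congruent modulo $2$, replace one of them by their midpoint, which is active and has the same velocity. The process stops at two incongruent integer parts.

Each mobile row, with at most one exception, therefore accounts for two residue classes of its own. Hence $2\rho-1\le2^n$, and $\rho\le2^{n-1}$. ∎

For one continuous variable and $n\ge2$, Theorems (5.1) and (5.2) determine the worst case order exactly: it is $h^{2^{n-1}}$, against $O(h)$ for almost all data. For $d\ge2$ we have not determined the exact exponent.
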